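# Pareto-Stable Matching with Indifferences: A Short Proof of One-Sided Strategyproofness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stable marriage and college admissions when the agents on both sides may express ties, including ties with being unmatched. Domaniç, Lam, and Plaxton gave an $O(n^4)$-time Pareto-stable mechanism that is strategyproof for the men. They extended it to a mechanism that is strategyproof for the students when the colleges have minimally responsive or additive preferences over groups. We give a short, self-contained proof of these results for the same mechanisms. The incentive argument consists of one exchange along an alternating path, and it also shows that no coalition of men or students can misreport so that all of its members strictly gain. It uses no thresholds, no auxiliary market with transfers, and no previously known incentive theorem.

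## 1 Introduction

The deferred acceptance (DA) algorithm of Gale and Shapley [6] finds a stable matching in any marriage market with strict preferences. When the men propose, no man can gain by misreporting, and no coalition of men can make all of its members better off [4, 12]. No stable mechanism is strategyproof for both sides [12].

When preferences contain ties, a weakly stable matching may be Pareto-dominated. Sotomayor [14] therefore advocates *Pareto-stability*, which asks for both weak stability and Pareto-optimality. Erdil and Ergin [5] compute such a matching in polynomial time, but their mechanism can be manipulated by the men.

Domaniç, Lam, and Plaxton [2] show that Pareto-stability is compatible with strategyproofness for the men in the marriage model with incomplete and weak preferences (SMIW). In their mechanism, a man proposes to an entire indifference class, and a maximum-weight matching determines which proposals are held. They extend the result to college admissions with weak preferences (CAW), assuming minimally responsive or additive group preferences. Their analysis develops twenty-six lemmas on auctions, which treat an associated matroid, independence of the proposal order, and the threshold at which a bid wins an item.

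The same authors later prove group strategyproofness [3]. They embed the instance in a generalized assignment game, apply the incentive theorem of Demange and Gale [1], and show separately that their algorithm finds a man-optimal outcome of the game. Kawase and Sato [10] extend this method to firms with gross substitutes preferences, using existence and incentive theorems of Schlegel [13]. Their setting is more general than ours. Igarashi et al. [9] obtain the same guarantees, together with a fairness property, for a related procedure in a many-to-one model. Our description of [9] is taken from [10], and we have not compared its proof with ours.

This paper proves Theorems 1 and 2 of [2] directly, with the group guarantee of [3] included. The new step is Lemma 6. Suppose that a coalition gains by lying, and stop the truthful execution just before the last proposal by a member of the coalition. We find an alternating path along which the tentative matching and the manipulated outcome can trade edges. Both have maximum weight, so the trade cannot change the weight of either. But the two ends of the path have different priorities, so it does. This argument replaces the threshold theory of [2] and the auxiliary market of [3]. The only outside tool we use is the Hungarian method, which is needed only for the running time.

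The remaining ingredients have earlier sources. The mechanisms are those of [2]. Our Lemma 2 is a variant of Lemma 4 of that paper, and our proofs of stability and Pareto-optimality follow the ones given there. Examining the last proposal made by a set of men is an idea from the proof of the blocking lemma for strict preferences; see Gale and Sotomayor [7], who credit the lemma to Hwang. Keeping rejected proposals available is familiar from the cumulative offer process of Hatfield and Milgrom [8], and Lemma 2 plays the role of their substitutes condition.

Section 2 proves two lemmas about weighted matchings. Section 3 treats SMIW, and Section 4 treats CAW.

## 2 Auctions with Priorities

In this section we define the matching problem that is solved after each proposal. Fix a finite set $P$ of men and a finite set $V$ of items. Each item $v$ has a real *utility* $\psi_v(p)$ for each man $p$. The men have distinct positive *priorities* $z(p)$. The symbol $\varnothing$ stands for no partner, and we set $\psi_v(\varnothing)=z(\varnothing)=0$.

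A *bid* of man $p$ is a pair $(p,T)$ with $T\subseteq V$. We say that it *contains* the items of $T$. An *auction* is a set of bids in which no two bids of the same man contain a common item. An *assignment* of an auction is a matching in the bipartite graph that joins each bid to the items it contains. Different bids of one man are different vertices, so an assignment may give a man several items.

For an assignment $M$, let $M(v)$ be the man whose bid is matched to $v$, or $\varnothing$ if there is none. We say that this man *holds* $v$. The function $v\mapsto M(v)$ determines the assignment, and we identify the two. A bid is *idle* in $M$ if it is unmatched, and a man is *free* in $M$ if he holds no item.

The *weight* of $M$ is the vector
$$
w(M)=\sum_{v:\,M(v)\neq\varnothing}\bigl(\psi_v(M(v)),\;1,\;z(M(v))\bigr).
$$
Weights are ordered lexicographically, and an assignment of maximum weight is called *optimal*. These are the "greedy MWMs" of [2].

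### 2.1 Switching a Chain

Let $M$ and $M'$ be assignments of auctions $A$ and $A'$. A *chain* is a sequence $p_0,v_1,p_1,\dots,v_r,p_r$ in which the $v_i$ are distinct items, the $p_i$ belong to $P\cup\{\varnothing\}$, and
$$
M'(v_i)=p_{i-1},\qquad M(v_i)=p_i\qquad(1\le i\le r).
$$
To *switch* the chain is to interchange the values of $M$ and $M'$ at $v_1,\dots,v_r$.

**Lemma 1.** Let $M$ and $M'$ be optimal assignments of $A$ and $A'$. Suppose that switching a chain $p_0,v_1,\dots,v_r,p_r$ turns $M$ into an assignment $N$ of $A$, and turns $M'$ into an assignment $N'$ of $A'$. Then $p_0=p_r$.

*Proof.* We have $w(N)+w(N')=w(M)+w(M')$. Optimality gives $w(N)\le w(M)$ and $w(N')\le w(M')$, so $w(N)=w(M)$. The third coordinate of $w(N)-w(M)$ telescopes to $z(p_0)-z(p_r)$, and $z$ is injective on $P\cup\{\varnothing\}$. ∎

### 2.2 Extending an Auction

**Lemma 2.** Let $M$ and $M'$ be optimal assignments of $A$ and $A'$, where $A\subseteq A'$. If $p$ is free in $M$, then every bid of $p$ in $A$ is idle in $M'$.

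*Proof.* Suppose that such a bid is matched in $M'$. Its component in the symmetric difference of the two matchings is a path that leaves it by an edge of $M'$. Each later bid on the path is entered by an edge of $M$, so it lies in $A$ and is not a bid of $p$. The path therefore lies in the graphs of both auctions. Since it is a whole component, trading its edges between $M$ and $M'$ yields assignments of $A$ and $A'$.

Replace each bid on the path by its owner, and append $\varnothing$ if the path ends at an item. The result is a chain with $p_0=p\ne p_r$, contrary to Lemma 1. ∎

## 3 Stable Marriage with Indifferences

An SMIW instance consists of finite sets $P$ of men and $Q$ of women. Each man $p$ has a total and transitive preference relation $\succeq_p$ on $Q\cup\{\varnothing\}$, and each woman $q$ has such a relation $\succeq_q$ on $P\cup\{\varnothing\}$. We write $\succ$ for strict preference. A *matching* $\mu$ is a set of disjoint man-woman pairs, and $\mu(x)$ is the partner of agent $x$, or $\varnothing$.

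A matching $\mu$ is *individually rational* if $\mu(x)\succeq_x\varnothing$ for every agent $x$. A pair $(p,q)$ *strongly blocks* $\mu$ if $q\succ_p\mu(p)$ and $p\succ_q\mu(q)$. An individually rational matching that no pair strongly blocks is *weakly stable*. A matching $\nu$ *Pareto-dominates* $\mu$ if every agent weakly prefers $\nu$ and some agent strictly prefers it. A weakly stable matching that is not Pareto-dominated is *Pareto-stable*.

A mechanism maps reported preferences to a matching. It is *group strategyproof for the men* if no nonempty set of men can change their reports so that each obtains a partner he strictly prefers, with all other reports held fixed. The case of a single man is *strategyproofness*.

### 3.1 Algorithm

For each woman $q$, fix any real function $\psi_q$ that *represents* $\succeq_q$. This means that $\psi_q(\varnothing)=0$, and that $\psi_q(x)\ge\psi_q(y)$ exactly when $x\succeq_q y$. Also fix distinct positive priorities for the men. These choices must not depend on the men's reports.

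The items are the women, together with one *dummy* $d_p$ for each man $p$. All utilities of a dummy are zero. Man $p$ ranks $d_p$ as he ranks $\varnothing$, and his *tiers* are the indifference classes of $Q\cup\{d_p\}$ under his report.

> **Algorithm 1**
>
> 1. Start with the empty auction $A$ and the empty assignment $M$.
> 2. While some man is free in $M$:
>    - choose any free man $p$;
>    - add the bid $(p,T)$ to $A$, where $T$ is the best tier on which $p$ has not yet bid;
>    - replace $M$ by any optimal assignment of $A$.
> 3. Output the matching $\mu$ with $\mu(q)=M(q)$ for every woman $q$.

A *state* is a value of $(A,M)$ at the loop test. In a given state, we say that $p$ is *refused* item $v$ if $v$ is contained in a bid of $p$ in $A$ that is idle in $M$. The lemmas below hold however the choices in step 2 are made.

**Lemma 3.** Algorithm 1 is well defined and outputs a matching after at most $|P|(|Q|+1)$ iterations. The following claims hold for every state $(A,M)$ and every man $p$.

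1. Every bid of $p$ except his latest is idle in every optimal assignment of $A$. In particular, $p$ holds at most one item.
2. If $p$ holds $v$, then he is refused every item that he reports to be strictly better than $v$.
3. Man $p$ has not bid on a tier worse than that of $d_p$.

*Proof.* Just before $p$ placed his latest bid, he was free in an optimal assignment of an auction containing all of his earlier bids. Lemma 2 gives claim 1. Claim 2 follows because he bids on his tiers in order.

Once placed, the bid containing $d_p$ is never idle: no other bid contains $d_p$, and matching the two would add $(0,1,z(p))$ to the weight. Hence a free man has not yet placed this bid. This proves claim 3 and shows that a free man always has a tier left. Each iteration uses a new tier, and at termination every man holds exactly one item. ∎

With priorities $1,\dots,|P|$, Algorithm 1 is the SMIW mechanism of [2, Algorithm 2]. That mechanism repeatedly reveals the next tier of a man who is free in the optimal assignments, and then outputs an optimal assignment. The descriptions agree because, by Lemma 2 with $A'=A$, all optimal assignments of an auction leave the same men free.

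**Lemma 4.** The output $\mu$ is weakly stable.

*Proof.* Let $(A,M)$ be the final state. Individual rationality for the men follows from Lemma 3(3). It holds for the women because deleting an edge of negative utility would increase $w(M)$.

If $q\succ_p\mu(p)$, then $p$ is refused $q$, so changing $M(q)$ to $p$ yields an assignment of $A$. Optimality gives $\psi_q(p)\le\psi_q(\mu(q))$, and so $(p,q)$ does not strongly block $\mu$. ∎

For a matching $\nu$, let $\Psi(\nu)=\sum_{q\in Q}\psi_q(\nu(q))$.

**Lemma 5.** Suppose that every man weakly prefers a matching $\nu$ to the output $\mu$. Then $\Psi(\nu)\le\Psi(\mu)$, and the inequality is strict if some man strictly prefers $\nu$.

*Proof.* Let $(A,M)$ be the final state. Give each man his partner in $\nu$, or his dummy if he has none. He has already bid on this item, so we obtain an assignment $N$ of $A$. Both $N$ and $M$ give every man exactly one item. Their weights thus agree in the last two coordinates, and their first coordinates are $\Psi(\nu)$ and $\Psi(\mu)$. The inequality follows from the optimality of $M$. If some man strictly prefers $\nu$, then $N$ uses a bid other than his latest, so $N$ is not optimal by Lemma 3(1). ∎

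We now come to the incentive argument.

**Lemma 6.** Let $S$ be a nonempty set of men. Let $\mu$ be the output of any execution on the true preferences, and let $\mu'$ be the output of any execution in which all agents outside $S$ report truthfully. Then $\mu(p)\succeq_p\mu'(p)$ for some $p$ in $S$.

*Proof.* Suppose that every member of $S$ strictly prefers $\mu'$. Let $(A',M')$ be the final state of the second execution, and let $f(p)$ be the item that $p$ holds in $M'$. In the truthful execution, consider the last iteration in which a member of $S$ bids. Call this man $p_0$, and let $(A,M)$ be the state at the start of the iteration. Thus $p_0$ is free in $M$. We claim that
$$
\text{in state }(A,M),\text{ every }p\in S\text{ is refused }f(p). \tag{$*$}
$$
Indeed, $p$ strictly prefers $f(p)$ to his truthful outcome, so $f(p)$ lies in a truthful bid that precedes his final one. By the choice of iteration, this earlier bid is in $A$. If $p=p_0$, it is idle because $p_0$ is free. Otherwise the final bid of $p$ is also in $A$, and Lemma 3(1) applies.

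Starting from $p_0$, define $v_i=f(p_{i-1})$ and $p_i=M(v_i)$ for as long as $p_{i-1}\ne\varnothing$. The map $f$ is injective, each man holds at most one item in $M$, and $p_0$ holds none. Hence no man or item repeats, and we obtain a chain
$$
p_0,v_1,p_1,\dots,v_r,p_r\qquad\text{with }p_r=\varnothing .
$$

Let $a<r$ be the largest index such that $p_a$ is refused $v_{a+1}$ in state $(A,M)$. It exists because index $0$ qualifies by $(*)$. For $a<i<r$, man $p_i$ is outside $S$ by $(*)$, so he has the same tiers in both executions. Moreover, $v_i\succeq_{p_i}v_{i+1}$ by Lemma 3(2). Let $b$ be the smallest index with $a<b<r$ for which this preference is strict, and let $b=r$ if there is none.

Switch the chain $p_a,v_{a+1},\dots,v_b,p_b$. The effect on each man is as follows.

- Man $p_a$ loses $v_{a+1}$ in $M'$ and gains it in $M$. By the choice of $a$, it is contained in one of his idle bids in $A$.
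- For $a<i<b$, man $p_i$ trades one of $v_i,v_{i+1}$ for the other in each assignment. The two items are in the same tier, so he uses the same bid as before.
- If $b<r$, then man $p_b$ loses $v_b$ in $M$ and gains it in $M'$. He reports truthfully and strictly prefers $v_b$ to $v_{b+1}=f(p_b)$. By Lemma 3(2) for the state $(A',M')$, item $v_b$ is contained in one of his idle bids in $A'$.

The switch therefore yields assignments of $A$ and $A'$. Since $p_a\ne p_b$, this contradicts Lemma 1. ∎

**Theorem 1.** For any utilities representing the women's preferences and any distinct positive priorities, both chosen independently of the men's reports, Algorithm 1 is a Pareto-stable mechanism for SMIW that is group strategyproof for the men. It can be implemented with $O(n^4)$ arithmetic operations, where $n=|P|+|Q|$.

*Proof.* Lemma 4 gives weak stability, and Lemma 6 gives group strategyproofness. Suppose that $\nu$ Pareto-dominates the output $\mu$. Then $\Psi(\nu)\ge\Psi(\mu)$, strictly if some woman gains. By Lemma 5, $\Psi(\nu)\le\Psi(\mu)$, strictly if some man gains. Since some agent gains, we have a contradiction.

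For the running time, observe that an idle bid either precedes its owner's latest bid or belongs to a free man. By Lemmas 2 and 3, no later optimal assignment uses it, so it can be discarded. The remaining graph has $O(n)$ vertices.

We maintain an optimal assignment and an optimal dual solution by the Hungarian method [11]. Deleting an unmatched vertex preserves the optimality of both. After a vertex is inserted, one standard augmentation step restores optimality in $O(n^2)$ operations. The method only adds, subtracts, and compares weights, so it applies to lexicographically ordered triples. There are $O(n^2)$ iterations by Lemma 3. ∎

## 4 College Admissions with Indifferences

In a CAW instance, $P$ is a set of students and $Q$ is a set of colleges. Preferences over individual partners are as in Section 3, and college $q$ has a positive integer capacity $c_q$. A matching $\mu$ sends each student to a college or to $\varnothing$, so that the set $\mu(q)$ of students sent to $q$ has size at most $c_q$.

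The matching is *individually rational* if $q\succeq_p\varnothing$ and $p\succeq_q\varnothing$ whenever $p\in\mu(q)$. A pair $(p,q)$ *strongly blocks* it if $q\succ_p\mu(p)$ and one of the following holds: $q$ strictly prefers $p$ to a member of $\mu(q)$, or $q$ has a vacancy and $p\succ_q\varnothing$. Each college also has a reflexive and transitive *group preference* $\succeq_q^*$ on subsets of $P$, which is used in the definition of Pareto domination. The other definitions carry over from Section 3.

Write $X+x$ for $X\cup\{x\}$, with the convention $X+\varnothing=X$. A group preference is *responsive* if
$$
X+x\succeq_q^*X+y\iff x\succeq_q y
\qquad\text{for all }X\subseteq P\text{ and }x,y\in(P\setminus X)\cup\{\varnothing\}. \tag{1}
$$
It is *minimally responsive* if it is responsive and no proper subrelation is a responsive group preference. Section 4.2 addresses a small difference between (1) and the wording of [2].

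Let $\psi_q$ represent $\succeq_q$, and put $\psi_q(X)=\sum_{p\in X}\psi_q(p)$. We call $\succeq_q^*$ *compatible* with $\psi_q$ if $X\succeq_q^*Y$ implies $\psi_q(X)\ge\psi_q(Y)$, with strict inequality when $X\succ_q^*Y$. The *additive* preference induced by $\psi_q$, which ranks sets by their total utility, is compatible by definition.

### 4.1 Algorithm

> **Algorithm 2** ([2, Algorithm 3])
>
> 1. Replace each college $q$ by $c_q$ *seats*, each with preference $\succeq_q$ and the same utility function $\psi_q$.
> 2. Let each student rank the seats according to the colleges they belong to.
> 3. Run Algorithm 1 with students as men and seats as women. Send each student who obtains a seat to the college of that seat.

**Lemma 7.** A minimally responsive group preference is compatible with every function $\psi_q$ that represents $\succeq_q$.

*Proof.* Call a pair $(X+x,X+y)$ as in (1) a *step* if $x\succeq_q y$. Let $R$ be the reflexive and transitive closure of the steps. Then $R$ is contained in $\succeq_q^*$. It includes every pair that (1) requires and none that (1) forbids, so it is responsive. By minimality, $R$ equals $\succeq_q^*$.

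Utility never increases along a step, and a step that preserves utility is also a step in reverse. Hence $X\succeq_q^*Y$ implies $\psi_q(X)\ge\psi_q(Y)$, and in the case of equality it also implies $Y\succeq_q^*X$. ∎

**Theorem 2.** For each college $q$, let $\psi_q$ represent $\succeq_q$, and let the utilities and priorities be independent of the students' reports. Suppose that each group preference is compatible with $\psi_q$, as is the case if it is minimally responsive or is the additive preference induced by $\psi_q$. Then Algorithm 2 is a Pareto-stable mechanism for CAW that is group strategyproof for the students. It can be implemented with $O(n^4)$ arithmetic operations, where $n=|P|+\sum_q c_q$.

*Proof.* Individual rationality and the time bound are inherited from Theorem 1. If $(p,q)$ strongly blocked the output $\mu$, then $p$ and some seat of $q$ would strongly block the matching of students to seats. A profitable misreport by a set of students would induce one by the corresponding men. Theorem 1 excludes both.

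Suppose that $\nu$ Pareto-dominates $\mu$. Place the students of each set $\nu(q)$ in distinct seats of $q$. The value of $\Psi$ for this seating is $\sum_q\psi_q(\nu(q))$. By compatibility, it is at least $\sum_q\psi_q(\mu(q))$, strictly if some college gains. Lemma 5 gives the reverse inequality, strictly if some student gains. This is a contradiction. ∎

### 4.2 Further Discussion

The definition of responsiveness in [2] imposes (1) only for $x\ne\varnothing$. Taken literally, it makes a minimally responsive college strictly prefer $X+p$ to $X$ even when the college is indifferent between $p$ and a vacancy. With one student, one seat, and complete indifference, the mechanism could then output the empty matching, which would be dominated. We have therefore taken the symmetric condition (1) to be the intended one.

The literal definition can also be accommodated. Before choosing $\psi_q$, break every tie between students and $\varnothing$ in favor of the students. No change is needed if there are no such ties. Weak stability for the refined preferences implies weak stability for the original ones. In the proof of Lemma 7, the steps are now those with $x\ne\varnothing$. Such a step preserves utility only if it exchanges two tied students, so it is again reversible. Compatibility follows, and with it all of the conclusions of Theorem 2.

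Finally, we did not need to show that the outcome is independent of the order of proposals. For the welfare of the men, this is a consequence of Lemma 6. Taking $S=\{p\}$ with an unchanged report shows that $p$ is indifferent between the outputs of any two executions.
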